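# A Short Convergence Proof for Modified Hard Thresholding Pursuit via Noise Splitting

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short, self-contained proof of the convergence theorem of Geng, Zhou, Sun, and Tang for modified hard thresholding pursuit (MHTP). The hypotheses are unchanged: the restricted isometry constant satisfies $\delta_{3s}<1/\sqrt3$, and the step size lies in an explicit interval around 1. Once a support has been selected, the least-squares step is linear in the data, so its noise component can be split off before anything is estimated. A noise-free inequality then replaces the noisy projection lemma used in earlier proofs, and a direct induction replaces the recurrence lemma. We obtain the same rate and leading constant, with a noise coefficient that is no larger. A two-dimensional example shows that the noise-free inequality can be tight.

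## 1. Introduction

Compressed sensing seeks a sparse vector from few linear measurements. Given $A\in\mathbb R^{m\times n}$, data $y\in\mathbb R^m$, and a sparsity level $s$, the task is commonly modeled as

$$\min_x\Big\{\tfrac12\|y-Ax\|^2:\ \|x\|_0\le s\Big\},\tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$.

Methods for this task include convex optimization [1], greedy pursuit [2, 3], and thresholding [4, 5]; see [6] for a general account. Foucart [5] introduced hard thresholding pursuit (HTP) and proved its convergence when the restricted isometry constant (RIC) satisfies $\delta_{3s}<1/\sqrt3$. Geng et al. [7] proposed MHTP, which takes its gradient step from a convex combination of the last two iterates. Their main result [7, Theorem 1] is an error bound under the same RIC condition, for an interval of step sizes.

The proofs of such bounds that we know rely on Foucart's noisy projection lemma. Suppose that $\delta_{2s}<1$, that $y=Az+e'$ with $z$ being $s$-sparse, and that $z^*$ is the least-squares fit on a set $T$ of $s$ indices. The lemma states that

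$$\|z^*-z\|\le\frac{\|z_{\bar T}\|}{\sqrt{1-\delta_{2s}^2}}+\frac{\sqrt{1+\delta_s}}{1-\delta_{2s}}\|e'\|.\tag{2}$$

Its proof derives a quadratic inequality coupling the error and the noise, computes the larger root, and then estimates the resulting radical. Versions of (2) also appear in the analysis of subspace pursuit [8], optimal thresholding [9], heavy-ball HTP [10], and scaled-gradient HTP [11]. In addition to (2), the proof in [7] uses a five-term expansion of the gradient step, a case analysis on the step size, and a recurrence lemma from [10].

This paper makes three contributions.

1. **The noisy projection lemma is eliminated.** We write the least-squares error as a noise-free error plus the pseudoinverse applied to the noise. The former is bounded by one chain of inequalities, with no quadratic to solve. Needell and Tropp [2] used this splitting, but their bound on the noise-free part would give the factor $1/(1-\delta_{2s})$, which is too large here. Our chain is the argument for exact measurements in [5]. The point is that, after the splitting, this exact-measurement argument suffices for the full noisy theorem.

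2. **The other auxiliary steps are removed.** We keep the plan of [5, 7], a one-step estimate followed by iteration. The gradient step and the step-size interval are both read off from the spectrum of a Gram matrix. The iteration is a direct induction, with no auxiliary sequence or geometric series.

3. **Nothing is lost in the constants.** Under the hypotheses of [7, Theorem 1], we obtain its conclusion with a noise coefficient that is no larger and is independent of the weight in the convex combination.

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm. For an index set $W$ with complement $\bar W$, the vector $x_W$ agrees with $x$ on $W$ and vanishes elsewhere. The matrix $A_W$ consists of the columns of $A$ indexed by $W$, and $A_W^\dagger:=(A_W^\top A_W)^{-1}A_W^\top$. Vectors indexed by $W$ are extended by zeros to $\mathbb R^n$. The set $\mathcal L_s(x)$ consists of $s$ indices at which $|x_i|$ is largest, with ties broken arbitrarily. Section 2 recalls the algorithm, Section 3 contains the proof, Section 4 gives an example, and Section 5 concludes.

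## 2. Algorithm: MHTP

The following algorithm is from [7]. The choice $\lambda=1$ gives HTP with step size $\mu$.

**Algorithm 1 (MHTP).** Fix $\mu>0$ and $\lambda\in(0,1]$.

S1. Choose any $s$-sparse vectors $x^0,x^1\in\mathbb R^n$.

S2. For $p=1,2,\dots$, compute

$$\begin{aligned}
u^p&:=\lambda x^p+(1-\lambda)x^{p-1},\\
v^p&:=u^p+\mu A^\top(y-Au^p),\\
S^{p+1}&:=\mathcal L_s(v^p),\\
x^{p+1}&:=\arg\min\{\|y-Aw\|:\ \operatorname{supp}(w)\subseteq S^{p+1}\}.
\end{aligned}$$

## 3. Theoretical Analysis

The analysis uses only elementary linear algebra and the following definition.

**Definition 1** [1]. The RIC $\delta_r$ of $A$ is the least nonnegative number such that every $r$-sparse vector $w$ satisfies

$$(1-\delta_r)\|w\|^2\le\|Aw\|^2\le(1+\delta_r)\|w\|^2.$$

Thus $\delta_r$ is nondecreasing in $r$, and the eigenvalues of $A_W^\top A_W$ lie in $[1-\delta_r,1+\delta_r]$ whenever $|W|\le r$. For such $W$, if $\delta_r<1$ and $t\ge0$, then

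$$\|I-tA_W^\top A_W\|\le|1-t|+t\delta_r,\qquad \|A_W^\top\|\le\sqrt{1+\delta_r},\qquad \|A_W^\dagger\|\le\frac1{\sqrt{1-\delta_r}}.\tag{3}$$

From now on, we write

$$\delta:=\delta_{2s},\qquad \eta:=\sqrt{2/(1-\delta^2)}.$$

Our only lemma is the noise-free estimate, whose argument comes from [5].

**Lemma 1.** *Assume $\delta<1$. Let $z$ be supported on a set $S$ with $|S|=s$, and let $v\in\mathbb R^n$ be arbitrary. Put $T:=\mathcal L_s(v)$ and $h:=A_T^\dagger Az-z$. Then*

$$\|h_T\|\le\delta\|h\|\qquad\text{and}\qquad\|h\|\le\eta\,\|(v-z)_{S\cup T}\|.\tag{4}$$

*Proof.* Since $A_T^\top Ah=0$, we have $h_T=(h-A^\top Ah)_T$. As $h$ is supported on $S\cup T$, the first inequality follows from (3) with $t=1$. Outside $T$ we have $h=-z$, and the choice of $T$ gives $\|v_{S\setminus T}\|\le\|v_{T\setminus S}\|=\|(v-z)_{T\setminus S}\|$. Hence

$$\sqrt{1-\delta^2}\,\|h\|\le\|z_{S\setminus T}\|\le\|(v-z)_{S\setminus T}\|+\|(v-z)_{T\setminus S}\|\le\sqrt2\,\|(v-z)_{S\cup T}\|,\tag{5}$$

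which is the second inequality. □

We now state the main result. The outer inequality in (7) is [7, Theorem 1].

**Theorem 1.** *Assume that*

$$\delta_{3s}<\frac1{\sqrt3},\qquad \frac{\eta-1}{\eta(1-\delta_{3s})}<\mu<\frac{\eta+1}{\eta(1+\delta_{3s})}.\tag{6}$$

*Let $x\in\mathbb R^n$ and $e\in\mathbb R^m$, and run Algorithm 1 on $y=Ax+e$. Put $S:=\mathcal L_s(x)$, $e':=Ax_{\bar S}+e$, and*

$$\gamma:=\eta\,(|1-\mu|+\mu\delta_{3s}),\qquad q_1:=\lambda\gamma,\qquad q_2:=(1-\lambda)\gamma,$$

$$\rho_1:=\frac{q_1+\sqrt{q_1^2+4q_2}}2,\qquad C:=\|x^1-x_S\|+(\rho_1-q_1)\|x^0-x_S\|,$$

$$q:=\mu\eta+\frac1{1-\delta},\qquad q_3:=\mu\eta+\frac{\sqrt{1+\delta_s}}{1-\delta}.$$

*Then $\gamma\le\rho_1<1$, and for every $p\ge1$,*

$$\|x^p-x_S\|\le C\rho_1^{p-1}+\frac{q}{1-\gamma}\|e'\|\le C\rho_1^{p-1}+\frac{q_3}{1-\rho_1}\|e'\|.\tag{7}$$

*Proof.* Since

$$\gamma=\eta\max\{1-\mu(1-\delta_{3s}),\ \mu(1+\delta_{3s})-1\},$$

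the bounds on $\mu$ in (6) say exactly that $\gamma<1$. The polynomial $t^2-q_1t-q_2$ equals $-q_2(1-\gamma)\le0$ at $t=\gamma$ and $1-\gamma>0$ at $t=1$. Its larger root $\rho_1$ therefore lies in $[\gamma,1)$. As $q\le q_3$, only the first inequality in (7) remains to be proved.

Write $z:=x_S$, $a_p:=\|x^p-z\|$, and $\varepsilon:=\|e'\|$, and note that $y=Az+e'$.

*Step 1: split off the noise.* Fix $p\ge1$ and let $T:=S^{p+1}$. Since $x^{p+1}=A_T^\dagger y$,

$$x^{p+1}-z=h+f,\qquad h:=A_T^\dagger Az-z,\qquad f:=A_T^\dagger e'.\tag{8}$$

Moreover,

$$v^p-z=(I-\mu A^\top A)\big[\lambda(x^p-z)+(1-\lambda)(x^{p-1}-z)\big]+\mu A^\top e'.$$

Apply (3) to each difference $x^i-z$ separately, with the set $W=S\cup T\cup\operatorname{supp}(x^i)$ of size at most $3s$. Apply it also to the last term with $W=S\cup T$, and to $f$ with $W=T$. Lemma 1 with $v=v^p$ then gives

$$\|h\|\le K:=q_1a_p+q_2a_{p-1}+\mu\eta\sqrt{1+\delta}\,\varepsilon,\qquad \|f\|\le\frac{\varepsilon}{\sqrt{1-\delta}}.\tag{9}$$

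*Step 2: add the two parts.* Let $R:=q_1a_p+q_2a_{p-1}+\mu\eta\varepsilon$ and $c:=\varepsilon/(1-\delta)$. Then $K\le\sqrt{1+\delta}\,R$ and $\|f\|\le\sqrt{1-\delta}\,c$, so $K\|f\|\le Rc$. Since $\delta\mu\eta\le\gamma<1$, we also have

$$K^2-R^2=(K-R)(K+R)\le\delta\mu\eta\,\varepsilon R\le(1-\delta)Rc.$$

The vector $f$ is supported on $T$, and $\|h_T\|\le\delta K$ by (4). Therefore

$$a_{p+1}^2=\|h\|^2+2\langle h_T,f\rangle+\|f\|^2\le R^2+(1-\delta)Rc+2\delta Rc+c^2\le(R+c)^2,$$

that is,

$$a_{p+1}\le q_1a_p+q_2a_{p-1}+q\varepsilon.\tag{10}$$

*Step 3: induction.* Let $B_p:=C\rho_1^{p-1}+q\varepsilon/(1-\gamma)$ be the claimed bound. Because $\rho_1^2=q_1\rho_1+q_2$ and $q_1+q_2=\gamma$, the sequence $B_p$ satisfies (10) with equality for $p\ge2$. From $q_1\le\rho_1$ and $q_2=\rho_1(\rho_1-q_1)$, we get

$$a_1\le C\le B_1,\qquad a_2\le q_1a_1+q_2a_0+q\varepsilon\le\rho_1C+q\varepsilon\le B_2.$$

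Since $q_1,q_2\ge0$, induction gives $a_p\le B_p$ for all $p\ge1$. □

**Remark 1.** Step 2 is needed only to reach the constant as stated in [7]. In the version available to us, the statement [7, Equation (17)] has $q_3$ as above, whereas the proof [7, Equation (23)] produces

$$q_3':=\mu\sqrt{\frac2{1-\delta}}+\frac{\sqrt{1+\delta_s}}{1-\delta}\ \ge\ q_3.$$

The difference is presumably a misprint, and Theorem 1 covers both readings. To obtain $q_3'$, all of Step 2 can be replaced by the triangle inequality. Indeed, (8) and (9) immediately give (10) with $(1+\sqrt2\mu)/\sqrt{1-\delta}\le q_3'$ in place of $q$.

**Remark 2.** The first inequality in (5) holds for every set $T$ with $|T|\le s$, since it does not use how $T$ was selected. Together with (8) and (3), it shows that the noise coefficient in (2) can be lowered to $1/\sqrt{1-\delta_s}$ whenever $\delta_{2s}<1$.

Exact recovery follows by the standard smallest-entry argument; compare [7, Corollary 1 and Theorem 2].

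**Corollary 1.** *Assume (6), and let $y=Ax$ with $x$ nonzero and $s$-sparse. Then $\|x^p-x\|\le C\rho_1^{p-1}$ for $p\ge1$. Moreover, $x^p=x$ for every $p\ge2$ such that $C\rho_1^{p-1}<\theta:=\min_{i\in\operatorname{supp}(x)}|x_i|$.*

*Proof.* The first claim is (7) with $e'=0$. If $S^p$ missed an index of $\operatorname{supp}(x)$, we would have $\|x^p-x\|\ge\theta$. Hence $\operatorname{supp}(x)\subseteq S^p$ for the stated $p$, and $x^p=A_{S^p}^\dagger Ax=x$. □

## 4. Numerical Example

The following example, which can be checked by hand, shows that Lemma 1 and Theorem 1 can be tight. Take $s=1$, $\lambda=\mu=1$, and

$$A=\begin{pmatrix}-1/\sqrt{10}&3/\sqrt{10}\\1&0\end{pmatrix},\qquad A^\top A=\frac1{10}\begin{pmatrix}11&-3\\-3&9\end{pmatrix}.$$

The eigenvalues of $A^\top A$ are $1\pm1/\sqrt{10}$. Thus $\delta_2=\delta_3=1/\sqrt{10}$ and $\rho_1=\gamma=\sqrt2/3$, and (6) holds.

Let $x=(1,0)^\top$, $e=0$, and $x^0=x^1=(0,-t)^\top$ with $2<t<7$. Then

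$$v^1=\tfrac1{10}(11-3t,\ -3-t)^\top,\qquad S^2=\{2\},\qquad x^2=(0,-\tfrac13)^\top.$$

The error is $\|x^2-x\|=\sqrt{10}/3$. The bound (7) at $p=2$ equals $\sqrt{2(1+t^2)}/3$, which tends to $\sqrt{10}/3$ as $t\downarrow2$. In this limit, every inequality in (4) and (5) becomes an equality.

For an example with $m<n$, replace $A$ by $\operatorname{diag}(A,B)$, where $B$ is any wide matrix whose RIC of order 3 is at most $1/\sqrt{10}$, and pad the vectors with zeros.

## 5. Conclusion

Under its original hypotheses (6), the convergence theorem for MHTP follows from the linearity of least squares, one noise-free lemma, and an induction. Two questions remain. One is how much the smaller coefficient in Remark 2 improves the noise constants of other pursuit algorithms. The other is whether an analysis over several iterations can pass the threshold $1/\sqrt3$, since the example in Section 4 limits only the estimate for a single step.
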